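# Optimal Approximation for Fully Dynamic k-Center Clustering with Outliers in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *$k$-center problem with $z$ outliers*, we choose $k$ centers among $n$ points of a metric space so that all but $z$ points lie within the smallest possible distance of a center. We study this problem under insertions and deletions in spaces of doubling dimension $\dim$. We give a deterministic data structure with worst-case update time $\varepsilon^{-O(\dim)}\log\Delta$, where $\Delta$ bounds the aspect ratio. Given any $k$ and $z$, it returns a $(2+\varepsilon)$-approximate solution in worst-case time $\varepsilon^{-O(\dim)}k(\log k+\log\log\Delta)$, without exceeding either budget. This improves all three guarantees of Biabani, Hennes, Monemizadeh, and Schmidt [3], who obtain ratio $3+\varepsilon$, update time $\varepsilon^{-O(\dim)}\log n\log\Delta$, and query time $\varepsilon^{-O(\dim)}k\log n\log\log\Delta$. Ratios below 2 are NP-hard. We also show that, under the OMv conjecture, no constant-factor approximation has both update and query time $n^{o(1)}(\log\Delta)^{1-\Omega(1)}$.

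## 1 Introduction

Many data sets that need to be clustered are both noisy and changing. The $k$-center objective is especially sensitive to noise, since one distant point can determine its value. Charikar, Khuller, Mount, and Narasimhan [7] therefore allowed $z$ points to be discarded, and gave a greedy 3-approximation for the resulting *$(k,z)$-center problem*. Ratio 2 was later reached by rounding a linear program [5, 13].

No better ratio is possible in polynomial time unless $\mathrm P=\mathrm{NP}$, even for $z=0$ and constant doubling dimension. Indeed, dominating set is NP-complete on induced subgraphs of the planar grid [8], and non-adjacent grid points have $\ell_1$-distance at least 2.

Without outliers, ratio $2+\varepsilon$ can be maintained efficiently in doubling metrics [12]. With outliers, the dynamic algorithms for these metrics rely on the greedy algorithm of [7] and inherit its factor 3. In this paper, we close this gap.

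**Our setting.** Let $(M,d)$ be a metric space of doubling dimension $\dim\ge1$. That is, $2^{\dim}$ balls of radius $r/2$ suffice to cover any ball of radius $r$. An initially empty set $P\subseteq M$ changes by insertions and deletions, and $n$ is its current size. As in [3], the range of distances is known in advance. After scaling, distinct points of $P$ always have distance in $[2,2\Delta]$, where $\Delta\ge4$.

We work on a RAM with words of logarithmic length. Comparing a distance in $M$ with a threshold takes constant time, also for points that have been deleted from $P$.

A query consists of integers $k\ge1$ and $z\ge0$. A solution is a set $C\subseteq P$ with $|C|\le k$. Its *cost* is the least $r\ge0$ such that at least $n-z$ points of $P$ are within distance $r$ of $C$. We write $\mathrm{OPT}$ for the minimum cost.

**Our result compared to related work.** Our algorithm learns $k$ and $z$ only at query time and never needs to know $\dim$.

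**Theorem 1.1** (Main theorem). *Let $(M,d)$ have doubling dimension $\dim$, and let $0<\varepsilon\le1/2$. There is a deterministic data structure that handles each insertion or deletion in worst-case time $\varepsilon^{-O(\dim)}\log\Delta$. Given any $k$ and $z$, it returns a $(2+\varepsilon)$-approximate solution to the $(k,z)$-center problem on the current point set in worst-case time $\varepsilon^{-O(\dim)}k(\log k+\log\log\Delta)$. It uses $\varepsilon^{-O(\dim)}n\log\Delta$ space.*

Table 1: Deterministic fully dynamic algorithms for $(k,z)$-center in doubling metrics.

| Ref. | Update time | Query time | Approx. |
|---|---|---|---|
| [18] | $2^{O(\dim)}\log\Delta$ | $\varepsilon^{-O(\dim)}(k+z)^2\log\Delta$ | $3+\varepsilon$ |
| [3] | $\varepsilon^{-O(\dim)}\log n\log\Delta$ | $\varepsilon^{-O(\dim)}k\log n\log\log\Delta$ | $3+\varepsilon$ |
| Thm. 1.1 | $\varepsilon^{-O(\dim)}\log\Delta$ | $\varepsilon^{-O(\dim)}k(\log k+\log\log\Delta)$ | $2+\varepsilon$ |

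The closest work is that of Biabani et al. [3]. We improve its ratio and both of its time bounds, which now depend on neither $n$ nor $z$.

Pellizzoni, Pietracaprina, and Pucci [18] extract a coreset of size $\varepsilon^{-O(\dim)}(k+z)$ from a cover tree. Their structure has the advantages of using $O(n)$ space and being independent of $\varepsilon$. One could reach ratio $2+\varepsilon$ by solving a linear program on their coreset, but every query would then take time polynomial in $k+z$. The randomized Euclidean algorithm of [9] also takes time polynomial in $z$. The algorithms of [6, 2, 20] apply to general metrics but may discard more than $z$ points.

The running times in [20] do not depend on $\Delta$. We show that such a dependence is needed if the outlier budget is exact and operations are to take subpolynomial time in $n$. The proof uses the online matrix-vector multiplication (OMv) conjecture [15], which Henzinger and Kale [14] previously applied to dynamic $k$-means.

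**Theorem 1.2** (Lower bound). *Fix $\alpha\ge1$ and $0<c<1$. Under the OMv conjecture, no deterministic dynamic $\alpha$-approximation for $(1,z)$-center has amortized update and query time $n^{o(1)}(\log\Delta)^{1-c}$. This holds even if $\dim\le2$, the value $z$ is fixed in advance, and all distances are powers of two given by their exponents.*

**Challenges with ratio two.** A ball of radius $2\,\mathrm{OPT}$ covers an optimal cluster if its center belongs to that cluster. The difficulty is that we cannot tell cluster points from outliers. Suppose that we repeatedly select a heavy ball of radius $\mathrm{OPT}$ and open a center at one of its uncovered points. If that point is an outlier, we lose at most the weight of the ball. In return, every outlier in the ball gets covered. These two effects cancel on average if the center is chosen in proportion to weight.

We need this cancellation to be deterministic and accurate to less than one point. We obtain it by executing many greedy runs together and balancing their choices against one another. When $h$ centers remain to be chosen, we have only about $k/h$ different runs, and each needs a description of size only about $h$. A relaxed greedy rule lets every run choose a constant fraction of its remaining centers at once. This gives about $\log k$ rounds of about $k$ work each.

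**Earlier ideas that we use.** Our hierarchy is a variant of navigating nets [17]. Keeping weighted neighborhoods on every level, and searching over the levels, follows [3]. Randomly chosen greedy centers were used for clustering with outliers in [11]. Restricting a coverage problem of bounded frequency to its heaviest sets appears in [19]. Our exchange step is the cycle cancellation of pipage rounding [1], used to keep a sample space small in the spirit of Koller and Megiddo [16].

## 2 Our data structure

We maintain a forest with $O(\log\Delta)$ levels. For each candidate radius, we keep the nodes of the corresponding level sorted by a score. An update changes each score by only a small amount, so no heaps are needed.

**Parameters and the set $R$.** Let $\delta:=1/\lceil20/\varepsilon\rceil\le1/40$ and $L:=\lceil\log_2(2\Delta)\rceil$. The candidate radii are
$$R:=\{2^i(1+j\delta)\mid i\in\{0,\dots,L\},\ j\in\{0,\dots,1/\delta-1\}\}.$$
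Consecutive radii differ by a factor of at most $1+\delta$. The *level* of $r\in R$ is $\lfloor\log_2r\rfloor$. When $r$ is fixed, we write $\rho:=(1+4\delta)r$.

**Nets $N_i$.** The forest has levels $N_0,\dots,N_L$. Each node has a fixed location in $M$, possibly a deleted point. Distances between nodes refer to their locations. We maintain three invariants.

1. $N_0$ consists of one node at each point of $P$, and every higher node has a child.
2. Distinct nodes of $N_i$ have distance more than $\delta2^i$.
3. For $i<L$, each node of $N_i$ has one parent in $N_{i+1}$, at distance at most $\delta2^{i+1}$.

**Representatives and weights.** The *representative* $\mathrm{rep}_i(p)$ is the ancestor of $p\in P$ in $N_i$. The *weight* $w(v)$ of a node is the number of points it represents, and $w(X):=\sum_{v\in X}w(v)$. Each node stores one of the points it represents as its *witness*.

**Neighbors and balls.** Every $v\in N_i$ stores its *neighbors*, the nodes of $N_i$ within distance $32\cdot2^i$. For a radius $r$ of level $i$, these include all nodes of $N_i$ within distance $12\rho$. We define the ball
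$$B_{v,r}:=\{u\in N_i\mid d(u,v)\le\rho\}.$$

**Scores $\sigma_r$.** For each radius $r$ of level $i$, we keep $N_i$ sorted by the score
$$\sigma_r(v):=\sum_{u\in N_i:\ d(u,v)\le2\rho}\min\{w(u),w(v)\}.$$
Taking the minimum ensures that a new node starts with a small score, even in a dense region.

**Properties of the data structure.** The following lemmas are proved in the appendices.

**Lemma 2.1.** *For every $p\in P$ and every level $i$, we have $d(p,\mathrm{rep}_i(p))\le2\delta2^i$.*

**Lemma 2.2.** *At most $D_0:=(128/\delta)^{\dim}=\varepsilon^{-O(\dim)}$ nodes of $N_i$ lie within distance $32\cdot2^i$ of any point of $M$.*

**Lemma 2.3.** *Let $r$ have level $i$. The nodes of $N_i$ within distance $2\rho$ of $v\in N_i$ have total weight at least $\sigma_r(v)$. Every ball $B_{u,r}$ contains a node of score at least $w(B_{u,r})$.*

**Lemma 2.4.** *The data structure uses $\varepsilon^{-O(\dim)}n\log\Delta$ space and can be updated in worst-case time $\varepsilon^{-O(\dim)}\log\Delta$.*

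## 3 Our algorithm

**Overview.** For a given radius, we extract a set system of size $\varepsilon^{-O(\dim)}k$ and solve a coverage problem on it.

A *set system* has a ground set $V$ with positive integer weights $w$ and an indexed family $\mathcal F$ of $m$ nonempty sets whose union is $V$. Its *degree* $D$ is the least number such that each set has at most $D$ elements and each element lies in at most $D$ sets. For $X\subseteq V$, let $\mathrm{star}(X)$ be the union of all sets of $\mathcal F$ that meet $X$. Let $\mathrm{opt}$ be the largest weight of a union of at most $k$ sets of $\mathcal F$.

**Proposition 3.1** (Coverage). *There are deterministic procedures with the following guarantees.*

*(a)* Greedy *finds at most $k$ sets of $\mathcal F$ whose union $X$ satisfies $w(\mathrm{star}(X))\ge\mathrm{opt}$, in time $D^{O(1)}(m+k)$.*

*(b)* BalancedGreedy *finds $C\subseteq V$ with $|C|\le k$ and $w(\mathrm{star}(C))\ge\mathrm{opt}$, in time $D^{O(1)}(m+k)\log(2k)$.*

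*Both use integers bounded by a polynomial in $w(V)$, $m$, and $k$.*

Part (a) locates $\mathrm{OPT}$ up to a constant factor, and part (b) gives ratio $2+\varepsilon$. We prove the proposition in Sections 3.1 and 3.2 and apply it in Section 3.3.

### 3.1 Greedy runs

We first multiply all weights by $k+1$ and add $k$ *padding* elements of weight 1, each forming a singleton set. A solution that attains the new optimum covers original weight at least $\mathrm{opt}-k/(k+1)$. By integrality, it attains the original optimum. In this subsection and the next, all notation refers to the padded system. In particular, $m\ge k$. Let $W:=w(V)$.

A *run* starts with the uncovered set $U=V$ and the *budget* $h=k$. The *residual* of $A\in\mathcal F$ is $A\cap U$. We rank the sets by decreasing residual weight, breaking ties by index. Let $\mathrm{Top}(x)$ consist of the first $\min\{x,m\}$ sets.

A *step* $(A,X)$ chooses any $A\in\mathrm{Top}(h)$ and any nonempty $X\subseteq A\cap U$. It removes $\mathrm{star}(X)$, which contains $A$, from $U$ and decreases $h$ by one. The run is *complete* when $h=0$. A step covers at most one padding element, so every set in $\mathrm{Top}(h)$ has positive residual weight.

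For the analysis, fix at most $k$ *optimal sets* whose union $S$ has weight $\mathrm{opt}$. Let $(A_j,X_j)$ be the $j$-th step of a run. Let $Q_j$ be the residual of $A_j$ just before this step, and let $a_j:=w(Q_j)$. The sets $Q_j$ are pairwise disjoint. Call step $j$ a *miss* if $X_j\cap S=\emptyset$. The *balance* of the run is the integer
$$\mathrm{bal}:=\sum_jw(Q_j\setminus S)-\sum_{j\text{ is a miss}}a_j .$$

**Lemma 3.2** (Coverage of a run). *A complete run covers weight at least $\mathrm{opt}+\mathrm{bal}$.*

*Proof.* Let $\lambda_j:=\min\{a_1,\dots,a_j\}$ and $\lambda_0:=\infty$. We claim that after step $j$, at most $k-j$ sets have residual weight greater than $\lambda_j$. This holds for $j=0$. For $j\ge1$, there are two cases.

- If $a_j\le\lambda_{j-1}$, then $\lambda_j=a_j$. Since $A_j$ was in $\mathrm{Top}(k-j+1)$, at most $k-j$ sets were heavier, and residual weights never increase.
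- Otherwise $\lambda_j=\lambda_{j-1}$, and $A_j$ was one of at most $k-j+1$ sets heavier than this value. Its residual is now empty.

Thus every final residual has weight at most $\lambda_k$.

If step $j$ is not a miss, then $X_j$ meets an optimal set. That set has an uncovered element before the step and is fully covered afterwards. Different steps therefore account for different optimal sets. If there are $t$ misses, at most $t$ optimal sets are not fully covered at the end. Hence
$$w(S\cap U)\le t\lambda_k\le\sum_{j\text{ is a miss}}a_j .$$
Outside $S$, the run covers the disjoint sets $Q_j\setminus S$. Adding the weight covered inside and outside $S$ proves the lemma. ∎

Two sets $A,B\in\mathcal F$ *conflict* if $\mathrm{star}(A)\cap B\neq\emptyset$, that is, if some set meets both. This relation is symmetric, and intersecting sets conflict. As $|\mathrm{star}(A)|\le D^3$, each set conflicts with at most
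$$\Gamma:=D^4$$
sets, including itself. A step on $A$ changes only the residuals of sets that conflict with $A$.

A family is *conflict-free* if no two different members conflict. Every maximal conflict-free subfamily of $\mathrm{Top}(h)$ has at least $h/\Gamma$ members.

**Lemma 3.3** (Postponing steps). *Let $\mathcal A\subseteq\mathrm{Top}(h)$ be conflict-free. After a step on $A\in\mathcal A$, the other members of $\mathcal A$ have unchanged residuals and belong to the new $\mathrm{Top}(h-1)$.*

*Proof.* Let $B\in\mathcal A\setminus\{A\}$. Its residual is unchanged and has positive weight. Any set that now ranks above $B$ also did so before the step, and hence belonged to the old $\mathrm{Top}(h)$. Such a set is neither $B$ nor $A$, whose residual is now empty. So at most $h-2$ sets rank above $B$. ∎

**Lemma 3.4** (Storing a run). *After $D^{O(1)}m$ preprocessing time, each of the following operations on a run with budget $h\ge1$ takes time $D^{O(1)}h$:*

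- *copying the run;*
- *listing $\mathrm{Top}(h)$ with its residuals;*
- *extending a conflict-free subfamily of $\mathrm{Top}(h)$ to a maximal one;*
- *executing one step on each member of a conflict-free subfamily of $\mathrm{Top}(h)$, and updating the covered weight.*

The reason is that a run only needs to remember $\mathrm{Top}(\Gamma h)$. The proof is in Appendix B.

*Proof of Proposition 3.1(a).* While $h>0$, Greedy takes a maximal conflict-free subfamily of $\mathrm{Top}(h)$ and executes the step $(A,A\cap U)$ for each member $A$. Lemma 3.3 shows that these steps are valid. Since $X_j=Q_j$, every miss satisfies $w(Q_j\setminus S)=a_j$. Thus $\mathrm{bal}\ge0$. By Lemma 3.2 and $\mathrm{star}(X_j)\subseteq\mathrm{star}(A_j)$, the sets $A_j$ have the required property.

Each iteration takes time $D^{O(1)}h$ and multiplies $h$ by at most $1-1/\Gamma$. The time bound follows by summing a geometric series. ∎

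### 3.2 Balancing the runs

For part (b), we need a complete run of nonnegative balance in which every $X_j$ is a single element. We simulate many runs and store identical ones together.

A *bundle* consists of a run, a positive integer *multiplicity* $\mu$, and a conflict-free family of *reserved* sets in the run's $\mathrm{Top}(h)$. A reservation with residual $Q$ has a *load* $f:Q\to\mathbb Z_{\ge0}$ satisfying
$$f(Q):=\sum_{v\in Q}f(v)=\mu\,w(Q).\tag{1}$$
Informally, $f(v)/w(Q)$ of the $\mu$ copies intend to choose $v$. The load is *concentrated* if it is positive on only one element.

All bundles have the same budget $h$. Let $K:=4\Gamma^2Dm$.

> **Procedure** BalancedGreedy
>
> Start with one bundle, having the empty run, no reservations, and multiplicity $\mu_0:=(W+1)K+1$.
>
> While $h>0$, set $s:=\lceil h/(2\Gamma)\rceil$ and perform the following *round*.
>
> 1. **Reserve.** In each bundle, extend the reserved family to a maximal conflict-free subfamily of $\mathrm{Top}(h)$. Give each new reservation the load $f(v)=\mu\,w(v)$ on its residual.
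> 2. **Exchange.** For each $A\in\mathcal F$, cancel all cycles among the reservations of $A$.
> 3. **Split.** Divide each bundle into bundles with at most $s-1$ loads that are not concentrated, abandoning a few copies.
> 4. **Commit.** In each bundle, take exactly $s$ reservations with concentrated loads. For each, execute the step $(A,\{v\})$, where $A$ is the reserved set and $v$ carries the load. Remove these reservations.
>
> Return the elements chosen by a final run of maximum covered weight.

We now specify operations 2 and 3.

**Exchange.** Fix $A\in\mathcal F$. Form a bipartite graph between the reservations of $A$, over all bundles, and the elements of $A$. A reservation is adjacent to $v$ if its load on $v$ is positive.

While this graph has a cycle, color the edges of the cycle alternately red and blue. Subtract the smallest red load from all red edges and add it to all blue edges. This removes an edge and creates none. It preserves integrality, equation (1), and the total load on each element. At the end, the graph is a forest.

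**Split.** Fix a bundle. For each reservation, with residual $Q$ and load $f$, partition $[0,\mu)$ into consecutive half-open intervals $I_v$ of lengths $f(v)/w(Q)$. The endpoints in $(0,\mu)$ are the *breakpoints* of this reservation. Their number is one less than the number of elements with positive load.

Let $x_1\le\dots\le x_b$ be the breakpoints of all reservations of the bundle, with repetitions. For each multiple $t$ of $s$ with $1\le t\le b$, mark the unit interval $[\lfloor x_t\rfloor,\lfloor x_t\rfloor+1)$. The marked unit intervals and the maximal unmarked intervals partition $[0,\mu)$.

Each part $J$ defines a bundle with the same run and reserved sets, multiplicity $|J|$, and loads
$$f_J(v):=w(Q)\cdot|J\cap I_v|,$$
where $|\cdot|$ denotes length. These loads are integers, because the endpoints of $J$ and $I_v$ are multiples of $1/w(Q)$. They satisfy (1), and $\sum_Jf_J=f$. The bundles of marked intervals have multiplicity 1 and are *abandoned*. The algorithm continues with the others.

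**Analysis.** We show that every round can be carried out, that few bundles arise, and that a good run survives.

**Lemma 3.5** (Validity of a round). *After Split, every remaining bundle has at least $s$ concentrated loads. Commit produces valid bundles with budget $h-s$.*

*Proof.* After Reserve, each bundle has at least $h/\Gamma>2s-2$ reservations, hence at least $2s-1$.

The breakpoints in an unmarked part $J$ have consecutive indices, none of which is a multiple of $s$. So $J$ contains at most $s-1$ breakpoints. A reservation without a breakpoint in $J$ has $J\subseteq I_v$ for some $v$, and its load becomes concentrated. There are at least $s$ such reservations.

By Lemma 3.3, the $s$ steps can be executed one after another. The other reserved sets keep their residuals and lie in $\mathrm{Top}(h-s)$. ∎

**Lemma 3.6** (Number of bundles). *By the end of the round that starts with budget $h$, at most $K/h$ bundles have been abandoned in total. At most $1+K/h$ bundles are in use during that round.*

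*Proof.* Suppose that $A$ has $q$ reservations. After Exchange, its graph is a forest and has fewer than $q+D$ edges. These reservations therefore have fewer than $D$ breakpoints in total. Over all sets and bundles there are at most $Dm$ breakpoints. Hence the round abandons at most $Dm/s\le2\Gamma Dm/h$ bundles.

Each round multiplies the budget by at most $1-1/(2\Gamma)$. Summing over this round and all earlier ones gives at most
$$\frac{2\Gamma Dm}{h}\sum_{t\ge0}\Bigl(1-\frac1{2\Gamma}\Bigr)^t=\frac Kh$$
abandoned bundles. A split with $t$ marked intervals has at most $t+1$ unmarked parts, which proves the second claim. ∎

**Lemma 3.7** (A good run survives). *Some final bundle has a run with $\mathrm{bal}\ge0$.*

*Proof.* Define the potential of a bundle as
$$\Phi:=\mu\cdot\mathrm{bal}+\sum_{\text{reservations }(Q,f)}\bigl(\mu\,w(Q\setminus S)-f(Q\setminus S)\bigr).$$
An abandoned bundle keeps the potential it had when it was abandoned. The sum of all potentials is initially zero, and each operation preserves it:

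- Reserve adds terms equal to zero.
- Exchange preserves the total load on each element, and thus on $V\setminus S$.
- Split preserves the sum because $\Phi$ is linear in the multiplicity and the loads.
- If a load is concentrated on $v$, its term equals $\mu\bigl(w(Q\setminus S)-w(Q)\cdot\mathbf 1[v\notin S]\bigr)$ by (1). This is exactly the change in $\mu\cdot\mathrm{bal}$ when Commit executes the step.

Within one bundle, the sets $Q_j$ of the executed steps and the residuals of the reserved sets are pairwise disjoint. So an abandoned bundle has $\Phi\le W$. By Lemma 3.6, the abandoned bundles contribute at most $WK$ in total, and the final bundles have total multiplicity at least $\mu_0-K=WK+1$.

Final bundles have no reservations, since $\mathrm{Top}(0)$ is empty. If each of them had $\mathrm{bal}\le-1$, the sum of all potentials would be at most $WK-(WK+1)<0$, a contradiction. ∎

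**Lemma 3.8** (Running time). BalancedGreedy *takes time $D^{O(1)}m\log(2k)$ and uses integers bounded by a polynomial in $W$ and $m$.*

*Proof.* There are $O(\Gamma\log(2k))$ rounds. We show that a round takes $O(m)$ time plus $D^{O(1)}h$ time per bundle. By Lemma 3.6, this is $D^{O(1)}(m+h+K)=D^{O(1)}m$.

Lemma 3.4 covers Reserve and Commit.

For Exchange, we group the reservations by set index and insert those of each set into its graph one at a time. We keep the graph a forest and set aside reservations of degree one, as they lie on no cycle. A forest contains fewer than $D$ reservations of degree at least two, so the working graph has size $O(D)$. A new reservation adds at most $D$ edges and requires $O(D)$ cancellations. This takes $D^{O(1)}$ time per reservation, and a bundle has at most $h$ reservations.

In Split, a bundle has $b\le Dh$ breakpoints. We need only $\lfloor b/s\rfloor\le2\Gamma D$ of their order statistics, and we find each by linear-time selection [4]. We then create at most $2\Gamma D+1$ bundles, each in time $D^{O(1)}h$.

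Multiplicities are at most $\mu_0$. Loads and numerators of breakpoints are at most $\mu_0W$, and denominators are at most $W$. Since $D\le\max\{W,m\}$, all of these are polynomially bounded. ∎

Lemmas 3.2, 3.5, 3.7, and 3.8 prove Proposition 3.1(b).

### 3.3 Answering a query

If $n\le k+z$, any $\min\{k,n\}$ points form a solution of cost zero. From now on, assume $n>k+z$. Then $2\le\mathrm{OPT}\le2^L$.

The following procedure builds the set system for a radius $r$ of level $i$.

> **Procedure** Kernel$(k,r)$
>
> 1. Start with $Z=\emptyset$ and scan $N_i$ by non-increasing score $\sigma_r$. Add a scanned node to $Z$ if it is farther than $12\rho$ from every node of $Z$. Stop when $|Z|=k$ or the list ends. Let $Y$ be the set of scanned nodes.
> 2. Let $\mathcal F$ consist of all balls $B_{u,r}$ that meet $Y$. Their nodes keep their weights.
> 3. If $|Z|=k$, let $\tau$ be the score of the last scanned node. Add $k$ new *placeholder* elements of weight $\tau$, each forming a singleton set.

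Every node of $Y$ is within distance $12\rho$ of $Z$, so $|Y|\le kD_0$ by Lemma 2.2. The system has degree at most $D_0$ and at most $kD_0^2+k$ sets. Using the neighbor lists and temporary marks, we build it in time $\varepsilon^{-O(\dim)}k$.

**Lemma 3.9** (Kernel). *The system* Kernel$(k,r)$ *has the following properties.*

*(a) If $r\ge\mathrm{OPT}$, then $\mathrm{opt}\ge n-z$.*

*(b) Given a set $C$ of at most $k$ elements with $w(\mathrm{star}(C))\ge n-z$, we can compute a solution of cost at most $(2+12\delta)r$ in time $\varepsilon^{-O(\dim)}k$.*

*(c) If a union $X$ of at most $k$ sets satisfies $w(\mathrm{star}(X))\ge n-z$, then $\mathrm{OPT}\le5r$.*

*Proof.* For (a), let $p\in P$ be within distance $r$ of an optimal center $c$. Lemma 2.1 gives
$$d(\mathrm{rep}_i(p),\mathrm{rep}_i(c))\le r+4\delta r=\rho.$$
Hence the balls around the representatives of the optimal centers cover weight at least $n-z$.

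If one of these balls does not meet $Y$, the scan stopped early, and so the placeholders exist. All nodes of that ball have score at most $\tau$, so its weight is at most $\tau$ by Lemma 2.3. Replacing each such ball by a different placeholder does not decrease the covered weight.

We prove (b) and (c) together. For (b), let $\beta:=2$. For (c), let $\beta:=4$, and form $C$ by choosing one element from each of the given sets. Write $C'$ for the nodes in $C$ and $t$ for the number of placeholders in $C$, so that $|C'|+t\le k$. Every ball has diameter at most $2\rho$. Therefore the nodes of $N_i$ within distance $\beta\rho$ of $C'$, together with the $t$ placeholders, have weight at least $n-z$.

If $t=0$, let $Z':=\emptyset$. Otherwise $|Z|=k$, and each node of $C'$ is within distance $6\rho$ of at most one node of $Z$. Using the neighbor lists, we can thus find a set $Z'\subseteq Z$ of $t$ nodes, each farther than $6\rho$ from every node of $C'$. The $2\rho$-neighborhoods of these $t$ nodes are disjoint from one another and from the $\beta\rho$-neighborhood of $C'$. By Lemma 2.3, each has weight at least $\tau$.

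Consequently, the nodes of $N_i$ within distance $\beta\rho$ of $C'\cup Z'$ have weight at least $n-z$. The witnesses of $C'\cup Z'$ are at most $k$ points of $P$. By Lemma 2.1, their cost is at most $\beta\rho+4\delta r$. This equals $(2+12\delta)r$ for $\beta=2$, and $(4+20\delta)r\le5r$ for $\beta=4$. ∎

Call level $i$ *accepted* if Greedy, applied to Kernel$(k,2^i)$, returns a union $X$ with $w(\mathrm{star}(X))\ge n-z$. By Proposition 3.1(a) and Lemma 3.9(a), every level with $2^i\ge\mathrm{OPT}$ is accepted. In particular, $L$ is accepted. We regard $-1$ as not accepted.

> **Algorithm 1:** FindCenters$(k,z)$
>
> 1. If $n\le k+z$, return any $\min\{k,n\}$ points.
> 2. By binary search, find an accepted level $i$ such that $i-1$ is not accepted.
> 3. For $r\in R\cap[2^{i-1},2^{i+3}]$ in increasing order, apply BalancedGreedy to Kernel$(k,r)$. As soon as its output $C$ satisfies $w(\mathrm{star}(C))\ge n-z$, return the solution of Lemma 3.9(b).

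The binary search keeps an accepted upper end and a non-accepted lower end, so it does not require monotonicity.

**Lemma 3.10** (Approximation guarantee). FindCenters$(k,z)$ *returns a solution of cost at most $(2+\varepsilon)\mathrm{OPT}$.*

*Proof.* Assume $n>k+z$. Since $i$ is accepted, Lemma 3.9(c) gives $\mathrm{OPT}\le5\cdot2^i$. Since $i-1$ is not accepted, $\mathrm{OPT}>2^{i-1}$. For $i=0$, this inequality follows from $\mathrm{OPT}\ge2$.

Let $r^*$ be the smallest radius in $R$ with $r^*\ge\mathrm{OPT}$. Then
$$2^{i-1}<r^*\le(1+\delta)\mathrm{OPT}\le2^{i+3}.$$
By Lemma 3.9(a) and Proposition 3.1(b), the test in Line 3 succeeds for $r^*$. The algorithm therefore stops at some $r\le r^*$. Its solution has cost at most
$$(2+12\delta)(1+\delta)\mathrm{OPT}\le(2+15\delta)\mathrm{OPT}\le(2+\varepsilon)\mathrm{OPT}.\qquad∎$$

**Lemma 3.11** (Query time). FindCenters$(k,z)$ *takes time $\varepsilon^{-O(\dim)}k(\log k+\log\log\Delta)$.*

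*Proof.* Every kernel has $D=\varepsilon^{-O(\dim)}$ and $m\le\varepsilon^{-O(\dim)}k$. Line 2 makes $O(\log\log\Delta)$ calls of time $\varepsilon^{-O(\dim)}k$ each. Line 3 makes $O(1/\delta)$ calls of time $\varepsilon^{-O(\dim)}k\log(2k)$ each. In these calls $k<n$, $\tau\le n$, and $m\le2n$. So all integers are polynomial in $n$ and occupy a constant number of words. ∎

## 4 Conclusion

We have shown that fully dynamic $(k,z)$-center in doubling metrics admits ratio $2+\varepsilon$ with exact budgets, and with deterministic worst-case time bounds that depend on neither $n$ nor $z$. The constant 2 is optimal unless $\mathrm P=\mathrm{NP}$. For queries as fast as ours, the exponent of $\log\Delta$ in the update time is optimal under the OMv conjecture. It remains open whether the query time can be reduced to $\varepsilon^{-O(\dim)}k$.

## A Maintaining the data structure

We store each sorted list in the bucket structure familiar from frequency counting [10]. Nodes of equal score form a doubly linked bucket, each node points to its bucket, and the nonempty buckets are doubly linked in order of score. Changing a score by one takes constant time. So does inserting or removing a node of score zero.

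Suppose that $w(v)$ changes by one, for some $v\in N_i$. For each of the $1/\delta$ radii of level $i$, the score of $v$ changes by at most $D_0$. The score of each other neighbor of $v$ changes by at most one, and all remaining scores are unaffected. We compute these changes from the neighbor list of $v$ and apply them one unit at a time. A unit change of weight thus takes time $O(D_0/\delta)$.

### A.1 Finding the neighbors

Let $p$ be the point to be inserted or deleted. Let $T_i$ be the set of nodes of $N_i$ within distance $32\cdot2^i$ of $p$.

**Lemma A.1.** *The sets $T_0,\dots,T_L$ can be computed in time $O(D_0^2L)$.*

*Proof.* The set $P\cup\{p\}$ has diameter at most $2^L$. Every node of $N_L$ represents a point of $P$, so $T_L=N_L$ by Lemma 2.1.

For $i<L$, the parent of a node in $T_i$ is within distance $32\cdot2^i+\delta2^{i+1}\le32\cdot2^{i+1}$ of $p$. We therefore find $T_i$ by checking the children of the nodes in $T_{i+1}$. By Lemma 2.2, $|T_{i+1}|\le D_0$ and each node has at most $D_0$ children. ∎

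### A.2 Insertion

Using the sets $T_i$, find the smallest level $j$ that has a node $u$ with $d(p,u)\le\delta2^j$. If there is none, let $j:=L+1$. We have $j\ge1$, since $p$ has distance at least 2 from all other points of $P$.

Create a chain of nodes located at $p$ on levels $0,\dots,j-1$. If $j\le L$, make $u$ the parent of the top node of the chain. The minimality of $j$ preserves Invariant 2. Invariants 1 and 3 hold by construction.

Give each new node weight zero and witness $p$. The neighbors of the new node on level $i$ are itself and the nodes of $T_i$, and we add it to their lists. A node of weight zero has score zero and contributes nothing to other scores. We can therefore put it at the bottom of each sorted list of its level. Finally, increase by one the weight of every node on the path from the leaf $p$ to its root.

### A.3 Deletion

Find the leaf of $p$ in $T_0$, and decrease by one the weight of every node on the path to its root. Remove the nodes whose weight is now zero from the forest, the neighbor lists, and the sorted lists. This changes no other score. Then go up the remaining part of the path and give each node the witness of one of its children.

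Exactly the nodes without a remaining leaf have been removed, and no surviving node changes its location or parent. Hence all three invariants are preserved.

**Proof of Lemma 2.4.** Both operations take time $O(D_0^2+D_0/\delta)$ per level. Each level has at most $n$ nodes, and each node uses $O(D_0+1/\delta)$ words. There are $O(\log\Delta)$ levels. ∎

## B Omitted proofs

**Proof of Lemma 2.1.** By Invariant 3, the distance is at most $\sum_{j=1}^i\delta2^j\le2\delta2^i$. ∎

**Proof of Lemma 2.2.** Apply the doubling property $\lceil\log_2(64/\delta)\rceil$ times. This covers a ball of radius $32\cdot2^i$ by at most $(128/\delta)^{\dim}$ balls of radius at most $\delta2^{i-1}$. By Invariant 2, each of them contains at most one node of $N_i$. ∎

**Proof of Lemma 2.3.** The first claim follows from $\min\{w(u),w(v)\}\le w(u)$. For the second, let $v$ be a heaviest node of the ball. Every node $x$ of the ball is within distance $2\rho$ of $v$ and contributes exactly $w(x)$ to $\sigma_r(v)$. ∎

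**Proof of Lemma 3.4.** We precompute $\mathrm{star}(A)$ and the list of conflicting sets for every $A\in\mathcal F$. We also allocate arrays for marking elements and sets. All runs share these arrays, and we undo the marks after each operation.

A run stores its covered weight and a pointer to its last step. Steps are linked backwards and never modified, so copies can share their history. The run also stores the *shortlist* $\mathrm{Top}(\Gamma h)$, together with $\mathrm{star}(A)\cap U$ for each shortlisted set $A$. This takes $D^{O(1)}h$ words, which gives the bound for copying.

The stored sets determine the residuals of the shortlist, and linear-time selection [4] yields $\mathrm{Top}(h)$. To extend a conflict-free subfamily, we mark all sets that conflict with its members and scan $\mathrm{Top}(h)$. Whenever we meet an unmarked set, we add it and mark the sets that conflict with it.

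Now consider $s$ steps on a conflict-free subfamily of $\mathrm{Top}(h)$. The elements newly covered by a step $(A,X)$ lie in the stored set $\mathrm{star}(A)\cap U$. We mark all newly covered elements, add their weights once each, and delete them from the stored sets in one scan.

It remains to obtain the new shortlist. If the old one contains all of $\mathcal F$, it contains the new one. Otherwise it has $\Gamma h$ members, and at least $\Gamma(h-s)$ of them have unchanged residuals. These still rank above every unlisted set. In both cases the new $\mathrm{Top}(\Gamma(h-s))$ is contained in the old shortlist, and we extract it by selection. ∎

**Proof of Theorem 1.1.** Lemma 2.4 gives the update time and the space bound. Lemmas 3.10 and 3.11 give the approximation ratio and the query time. All procedures are deterministic, and all bounds hold for each individual operation. The degree $D$ is read off the kernel, so $\dim$ appears only in the analysis. ∎

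**Proof of Theorem 1.2.** In the OMv problem, we receive a Boolean $m\times m$ matrix $G$ and then $m$ Boolean vectors $u$. We must output each Boolean product $Gu$ before seeing the next vector. The conjecture [15] states that, for every constant $\gamma>0$, no algorithm with error probability at most $1/3$ does this in total time $O(m^{3-\gamma})$.

*The metric.* Fix a power of two $b>\alpha$, and let $M:=[3m]\times[m]\times[3]$. We say that $(i,j,t)$ lies in *ring* $j$ of *group* $i$. For distinct points, define
$$d\bigl((i,j,t),(i',j',t')\bigr):=\begin{cases}b^{\max\{j,j'\}}&\text{if }i=i',\\ b^{\,m+\max\{i,i'\}}&\text{if }i\ne i'.\end{cases}$$
In every triangle the two largest distances are equal, so $d$ is an ultrametric. Moreover, $\log\Delta=O(m)$.

A ball with more than one point has diameter $b^e$ for some $e$, and this is at most its radius. If $e\le m$, the ball consists of rings $1,\dots,e$ of one group. We split it into the three points of ring $e$ and the union of the earlier rings. If $e>m$, the ball consists of groups $1,\dots,e-m$. We split it into the last group and the union of the others. In both cases there are at most four parts, each of diameter at most $b^{e-1}$. Thus $\dim\le2$.

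*The operations.* Set $G_{0,i}:=0$. For $i,j\in[m]$, insert $1+G_{j,i}-G_{j-1,i}\in\{0,1,2\}$ points into ring $j$ of group $i$, using $t\in\{1,2\}$. Let $n_0=\Theta(m^2)$ be the number of these points, and fix $z:=n_0+m-2$.

When a vector $u$ with $|u|$ ones arrives, insert $(i,1,3)$ for every $i$ with $u_i=1$. Rings $1,\dots,j$ of group $i\le m$ now contain exactly $j+G_{j,i}+u_i$ points.

For $j=1,\dots,m$, insert further points so that exactly $m-|u|+j$ of the groups $m+1,\dots,3m$ contain one point each and the others are empty. Then ask a query with $k=1$. At this moment $n-z=j+2$. After the last query, delete all points inserted for $u$.

*Reading the answer.* Call group $i$ *good* for row $j$ if $i\le m$ and $G_{j,i}=u_i=1$. If group $i$ is good, the center $(i,1,3)$ has cost at most $b^j$. A center in a group that is not good has at most $j+1$ points at distance less than $b^{j+1}$. Its cost is therefore at least $b^{j+1}>\alpha b^j$.

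Hence $(Gu)_j=1$ if and only if the returned center lies in a good group, which we check in constant time.

The reduction performs $O(m^2)$ operations on $O(m^2)$ points. The assumed time bounds would solve OMv in time $m^{3-c+o(1)}$, contradicting the conjecture. ∎
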